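\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\HH{\mathbb{H}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\res}{res}

\title{\textbf{Barriers with Negative Curvature Give\\
Superlinear Path-Following\\ for Almost Every Objective}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider strictly feasible conic problems whose cone carries a logarithmically homogeneous self-concordant barrier with \emph{negative curvature}. No algebraic or analytic structure is assumed. We prove that the maximal feasible step along the tangent to the central path multiplies the residual by a factor tending to zero if and only if the problem is strictly complementary. In this case the primal and dual central paths converge, and the polynomial-time method of Nesterov and Tun\c{c}el converges Q-superlinearly, without either of their two regularity assumptions. Hence, for fixed constraints, it converges Q-superlinearly for almost every objective with finite optimal value. On a fixed strictly complementary problem, the method reaches accuracy $\epsilon\to0$ in at most $(6+o(1))\ln\frac1\epsilon/\ln\ln\frac1\epsilon$ iterations, and this order is attained. Without negative curvature, the tangent step can fail to be superlinear for every objective, even on a disc.
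\end{abstract}

\section{Introduction}

\noindent{\bf Motivation.}
The global theory of interior-point methods \cite{NN} needs only a few differential inequalities for the barrier. Their local theory usually needs formulas for it. In Semidefinite Programming, strict complementarity makes the central path analytic at its endpoint \cite{Hal} and yields superlinear convergence \cite{KSS,LSZ,PS}. Its failure is a known obstacle for first-order predictors \cite{GS,MW}. Under a regularity condition, this obstacle was recently overcome by higher-order predictors built on Puiseux expansions \cite{MST}. All these arguments use the polynomial equations of the central path.

Nesterov and Tun\c{c}el \cite{NT} proposed to base the local theory on one more differential inequality, negative curvature. It holds for self-scaled and hyperbolic barriers \cite{NTodd,Guler}, and it also improves global bounds for primal-dual methods \cite{DTV}. In \cite{NT}, a polynomial-time method is shown to converge with order $3/2$ under two further assumptions: the maximum is sharp, and the Hessian of the barrier applied to the optimal slack stays bounded along the central path. The second assumption cannot be read off the geometry of the feasible set. The first one forces the solution to be a vertex, so on a ball it fails for every objective. This leaves open what negative curvature gives by itself, and whether fast convergence is typical for this class of barriers.

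We answer both questions for an arbitrary barrier with negative curvature, assuming strict feasibility. The tangent predictor is superlinear along the central path exactly when the problem is strictly complementary (Theorem~\ref{th-main}). This condition does not involve the barrier, allows multiple solutions, and is known to be generic \cite{Larman,PT,DL}. Under it, the central path converges, and the method of \cite{NT} converges Q-superlinearly at a rate whose worst-case order we determine (Theorem~\ref{th-rate} and Section~\ref{sc-slow}).

The proofs replace eigenvalues by one monotone scalar function. We use it to show that near a boundary point the local norm of a fixed direction can grow only with exponent $0$, $\frac12$ or $1$. For semidefinite matrices, these exponents belong to the three blocks of the usual partition. The method, the prediction operator, and the monotonicity of the gradient are taken from \cite{NT}.

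\medskip\noindent{\bf Contents.}
Section~\ref{sc-pred} introduces the problem, the predictor step, and strict complementarity. In Section~\ref{sc-bd} we study the barrier near a boundary point. In Section~\ref{sc-ray} we show that the central path of a strictly complementary problem approaches a ray in the local norm. Section~\ref{sc-nec} contains the converse and the main equivalence. The method is analyzed in Section~\ref{sc-met}. Section~\ref{sc-disc} gives three examples which mark the limits of these results.

\medskip\noindent{\bf Notation and generalities.}
Let $\E$ and $\HH$ be finite-dimensional spaces, and let $K\subset\E$ be a regular cone (closed, convex, pointed, with nonempty interior). Its dual cone is $K^*\subset\E^*$. We write $u\preceq s$ if $s-u\in K$. Let $F\in C^3(\inter K)$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$, and put $g(s)=-\nabla F(s)\in K^*$. Then
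\begin{equation}\label{hom}
g(\tau s)=\tfrac1\tau g(s),\quad \la g(s),s\ra=\nu,\quad
\nabla^2F(s)s=g(s),\quad \nabla^3F(s)[s]=-2\nabla^2F(s).
\end{equation}
We use two local norms,
\[
\|w\|_s=\la\nabla^2F(s)w,w\ra^{1/2},\qquad
|w|_s=\min\{\tau\ge0:\ \pm w\preceq\tau s\}.
\]
For a linear functional, $\|\cdot\|_s$ denotes the dual norm. The following facts are standard \cite{Nes,NN}:
\begin{equation}\label{norms}
|w|_s\le\|w\|_s\le\nu|w|_s,\qquad
u\preceq\la g(s),u\ra\, s\quad(u\in K).
\end{equation}
(They follow from the Dikin ellipsoid and the bound $\|u\|_s\le\la g(s),u\ra$ on $K$.) If $r=\|s'-s\|_s$ and $\omega(r)=r-\ln(1+r)$, then
\begin{equation}\label{sc}
F(s')\ge F(s)-\la g(s),s'-s\ra+\omega(r),\qquad
\la g(s)-g(s'),s'-s\ra\ge\frac{r^2}{1+r}.
\end{equation}
For $r<1$ we also have
\begin{equation}\label{loc}
(1-r)\|w\|_s\le\|w\|_{s'}\le\frac{\|w\|_s}{1-r},\qquad
\|g(s')-g(s)\|_s\le\frac r{1-r}.
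\end{equation}

The barrier has \emph{negative curvature} if $\nabla^3F(s)[u,w,w]\le0$ for all $s\in\inter K$, $u\in K$, $w\in\E$. \emph{We assume this everywhere except in Section~\ref{sc-noNC}.} By \cite[Section~6]{NT}, it implies
\begin{equation}\label{mon}
\la\nabla^2F(s)h,u\ra\ge0\quad(h,u\in K),\qquad
s\preceq s'\ \Rightarrow\ g(s)-g(s')\in K^*.
\end{equation}
Applying the first inequality to the vectors $h\pm w$ and $u\pm w'$, we get
\begin{equation}\label{bil}
\pm w\preceq h,\ \ \pm w'\preceq u\quad\Rightarrow\quad
|\la\nabla^2F(s)w,w'\ra|\le\la\nabla^2F(s)h,u\ra .
\end{equation}

The letter $C$ denotes positive constants, which may change from line to line. They may depend on the problem and on the objects declared fixed, but not on $t$, $\mu$, or the iteration counter.

\section{Predictor step and strict complementarity}\label{sc-pred}

Let $A^*:\HH\to\E$ be injective, $c\in\E$, and $0\ne b\in\HH^*$. Consider the problem
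\begin{equation}\label{prob}
f^*=\max\{\la b,y\ra:\ y\in Q\},\qquad Q=\{y:\ s(y)\in K\},\qquad s(y)=c-A^*y .
\end{equation}
It is dual to $\min\{\la x,c\ra: Ax=b,\ x\in K^*\}$. (In \cite{NT} the names $K$ and $K^*$ are interchanged.) \emph{We assume that both problems are strictly feasible.} Denote $\res(y)=f^*-\la b,y\ra$. The sublevel sets of this residual in $Q$ are compact, and the optimal set $Y_*$ is nonempty.

Put $f(y)=F(s(y))$, so that $\nabla f(y)=Ag(s(y))$, and let $\|\cdot\|_y$ be the norms defined by $\nabla^2f(y)$. The central path is given by
\[
\nabla f(y_\mu)=b/\mu,\qquad s_\mu=s(y_\mu),\qquad x_\mu=\mu g(s_\mu),\qquad \mu>0 .
\]
For every $y\in Q$ we have
\begin{equation}\label{cp}
0\le\la g(s_\mu),s(y)\ra=\nu+\frac{\res(y)-\res(y_\mu)}\mu .
\end{equation}
In particular, $\res(y_\mu)\le\nu\mu$. We measure proximity by
\[
\gamma(y,\mu)=\|\nabla f(y)-b/\mu\|_y,\qquad
{\cal N}(\mu,\beta)=\{y\in\inter Q:\ \gamma(y,\mu)\le\beta\}.
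\]
By \eqref{sc}, we have $\|y-y_\mu\|_y\le\beta/(1-\beta)$ on ${\cal N}(\mu,\beta)$ if $\beta<1$.

As in \cite{NT}, define the predictor direction, the predicted point, and the maximal step:
\[
v(y)=[\nabla^2f(y)]^{-1}\nabla f(y),\quad p(y)=y+v(y),\quad
\bar\alpha(y)=\sup\{\alpha:\ y+\alpha v(y)\in Q\}.
\]
Then $\|v(y)\|_y\le\sqrt\nu$ and $v(y_\mu)=-\mu y'_\mu$. Moreover, \eqref{loc} gives
\begin{equation}\label{vlip}
\|p(\tilde y)-p(y)\|_y\le C\|\tilde y-y\|_y\qquad\text{if }\ \|\tilde y-y\|_y\le\tfrac12 .
\end{equation}
The best progress that any step-size rule can make along the tangent is
\[
\rho(\mu)=\frac{\res\big(y_\mu+\bar\alpha(y_\mu)v(y_\mu)\big)}{\res(y_\mu)}\in[0,1).
\]
The next lemma is a variant of the estimates in \cite[Section~5]{NT}.

\begin{lemma}\label{lm-step}
Let $a\in Y_*$ and $\|p(y)-a\|_y\le\theta$ with $\theta\in(0,1)$. Then
\[
|1/\bar\alpha(y)-1|\le\theta,\qquad
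\res\big(y+\bar\alpha(y)v(y)\big)\le2\theta\res(y).
\]
\end{lemma}
\begin{proof}
For $\alpha=1/(1+\theta)$, the point $y+\alpha v(y)$ is a convex combination of $a$ and $y+(p(y)-a)/\theta\in Q$. So $\bar\alpha(y)\ge1/(1+\theta)$. The Dikin ellipsoid gives $\|b\|_y\le\res(y)$. Hence $\la b,v(y)\ra=\res(y)+\la b,p(y)-a\ra\ge(1-\theta)\res(y)$, and both claims follow.
\end{proof}

For $h\in K$, put $h^\triangle=\{x\in K^*:\la x,h\ra=0\}$. By strict feasibility, the normal cone to $Q$ at $y$ is $N_Q(y)=A\,s(y)^\triangle$.

\begin{definition}
Problem \eqref{prob} is \emph{strictly complementary} if $b\in\ri N_Q(y_*)$ for some $y_*\in Y_*$. Equivalently, $b=Ax_*$ for some $x_*\in\ri s(y_*)^\triangle$.
\end{definition}

In Linear and Semidefinite Programming this is the usual notion. A sharp maximum is the special case $b\in\inter N_Q(y_*)$.

\begin{lemma}\label{lm-sc}
Let $y_*\in Y_*$, and suppose that $\la x,s_\mu\ra=O(\mu)$ as $\mu\to0$ for every $x\in s(y_*)^\triangle$. Then the problem is strictly complementary.
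\end{lemma}
\begin{proof}
Fix $x\in\ri s(y_*)^\triangle$. Let $y\in\inter Q$ have a small residual, and put $\mu=\res(y)$. By \eqref{cp} and \eqref{norms}, $s(y)\preceq(\nu+1)s_\mu$. Therefore
\[
\la Ax,y_*-y\ra=\la x,s(y)\ra\le C\la b,y_*-y\ra .
\]
By homogeneity in $y-y_*$ and by continuity, this holds on all of $Q$. Thus $Cb\in Ax+N_Q(y_*)\subseteq\ri N_Q(y_*)$.
\end{proof}

\section{Negative curvature near the boundary}\label{sc-bd}

Fix $h\in K$ and $e\in\inter K$. For $t>0$, define
\begin{align*}
m(t)=m_{h,e}(t)&=\la g(h+te),te\ra=\nu-\la g(h+te),h\ra,\\
\delta(t)=\delta_{h,e}(t)&=t\,m'(t)=\la\nabla^2F(h+te)h,te\ra .
\end{align*}
By \eqref{mon}, the function $m$ is nondecreasing, with values in $[0,\nu]$. Equivalently, $F(h+te)$ is concave in $\ln t$. Denote the limit of $m$ at zero by $m(0)$. For a hyperbolic barrier, it is the multiplicity of $h$ in the sense of \cite{Ren}. In general it need not be an integer.

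\begin{lemma}\label{lm-m}
We have $|t\delta'(t)|\le\delta(t)$. Further, if
\begin{equation}\label{kap}
h/\kappa\preceq h'\preceq\kappa h,\qquad e/\kappa\preceq e'\preceq\kappa e,
\end{equation}
then $m(t/\kappa^2)\le m_{h',e'}(t)\le m(\kappa^2t)$ and $\delta_{h',e'}(t)\le6\kappa^2\delta(t)$.
\end{lemma}
\begin{proof}
Let $u=te$, and evaluate the derivatives at $h+u$. Then $t\delta'=\delta+\nabla^3F[h,u,u]$. The numbers $\nabla^3F[h,u,u]$ and $\nabla^3F[u,h,h]$ are nonpositive, and their sum is $-2\delta$ by \eqref{hom}. This proves the first claim. Next, using \eqref{mon} twice,
\begin{align*}
m_{h',e'}(t)&\le\nu-\la g(h'+\kappa te),h'\ra=\la g(h'+\kappa te),\kappa te\ra\\
&\le\la g(h/\kappa+\kappa te),\kappa te\ra=m(\kappa^2t).
\end{align*}
The lower bound follows by exchanging the two pairs. Finally, by the first claim, $\delta(rt)$ lies between $r\delta(t)$ and $\delta(t)/r$, and the same is true for $\delta_{h',e'}$. Hence
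\[
\tfrac12\delta_{h',e'}(t)\le m_{h',e'}(t)-m_{h',e'}(\tfrac t2)
\le m(\kappa^2t)-m(\tfrac t{2\kappa^2})\le3\kappa^2\delta(t).\qedhere
\]
\end{proof}

Our error terms will be expressed through $\Delta(t)=t+\delta(t)$. By Lemma~\ref{lm-m},
\begin{equation}\label{Delta}
\int_0^1\Delta(\tau)\frac{d\tau}\tau\le\nu+1,\quad
\Delta(t)\le2\int_{t/2}^t\Delta(\tau)\frac{d\tau}\tau,\quad
\Delta(t/\xi)\le\xi\Delta(t)\ \ (\xi\ge1).
\end{equation}
In particular, $\Delta(t)\to0$ as $t\to0$.

Let us abbreviate $|w|_t=|w|_{h+te}$. Clearly,
\begin{equation}\label{triv}
|w|_t\le|w|_\tau\le(t/\tau)|w|_t,\qquad 0<\tau\le t.
\end{equation}
Consider the subspaces
\[
\E_0=\{w:\ \pm w\preceq\tau h\text{ for some }\tau\ge0\}\ \subseteq\ \T=(h^\triangle)^\perp .
\]
The norm $|w|_t$ stays bounded as $t\to0$ exactly when $w\in\E_0$. It has order $1/t$ if $w\notin\T$. To treat the remaining directions, we need an auxiliary estimate.

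\begin{lemma}\label{lm-two}
Let $s\in\inter K$, $u\in K$, $|w|_s\le\frac12$, and $s_\pm=s\pm w$. If $g(s_\pm+u)-x_\pm\in K^*$, then
\begin{equation}\label{two}
\tfrac23|w|_{s+u}^2\le\max_\pm\Big\{\la g(s_\pm+u)-x_\pm,s_\pm\ra+|\la x_\pm,w\ra|\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Since $-s_\pm\preceq w\preceq s_\pm$, the expression in braces is at least $|\la g(s_\pm+u),w\ra|$. Put $r=|w|_{s+u}\le\frac12$. By \eqref{sc} and \eqref{norms}, we have $\la g(s_-+u)-g(s_++u),w\ra\ge2r^2/(1+r)\ge\frac43r^2$.
\end{proof}

\begin{theorem}\label{th-gap}
Fix $q\in(0,\frac12)$ and a subspace $W\subseteq\T$ with $W\cap\E_0=\{0\}$. Then, for all $w\in W$ and $0<\tau\le t\le1$,
\[
C^{-1}(t/\tau)^q\,|w|_t\ \le\ |w|_\tau\ \le\ C(t/\tau)^{1-q}\,|w|_t .
\]
\end{theorem}
\begin{proof}
Choose $R>1$ with $\sqrt{18\nu}\le R^{1/2-q}$. It suffices to show that, for all small $t$ and all $w\in W$,
\begin{equation}\label{onestep}
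|w|_{t/R}\le\sqrt{18\nu R}\;|w|_t,\qquad |w|_{Rt}\le\sqrt{18\nu/R}\;|w|_t .
\end{equation}
Indeed, we can iterate these inequalities and use \eqref{triv} for the remaining bounded ratios. Let $s=h+te$, normalize $|w|_t=\frac12$, and note that $s/2\preceq s_\pm\preceq2s$.

For the first inequality, take $u=(R-1)h$ and $x_\pm=\lim_{\sigma\to\infty}g(s_\pm+\sigma h)$. These limits exist by \eqref{mon}. They belong to $h^\triangle$, since $\la g(s_\pm+\sigma h),\sigma h\ra\le\nu$. Hence $\la x_\pm,w\ra=0$. By Lemma~\ref{lm-m}, $\la x_\pm,s_\pm\ra=m_{h,s_\pm}(0)=m(0)$. Moreover,
\[
\la g(s_\pm+u),s_\pm\ra\le\nu-\la g((R+1)h+2te),u\ra\le m(t)+2\nu/R .
\]
So, for small $t$, the right-hand side of \eqref{two} is at most $3\nu/R$. Since $|w|_{s+u}=|w|_{t/R}/R$, the first inequality follows.

For the second one, take $u=(R-1)te$ and $x_\pm=g(s_\pm+t_0e)$, where $t_0\ge Rt$. By \eqref{mon},
\begin{gather*}
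\la g(s_\pm+u),u\ra\ge\la g(2h+(R+1)te),u\ra\ge m(0)-2\nu/R,\\
\la x_\pm,t_0e\ra\le\la g(h/2+t_0e),t_0e\ra=m(2t_0).
\end{gather*}
Also, $|\la x_\pm,w\ra|\le|w|_{t_0}\la x_\pm,h+t_0e\ra\le2\nu|w|_{t_0}$. Thus the right-hand side of \eqref{two} is at most
\[
m(2t_0)-m(0)+2\nu/R+2\nu|w|_{t_0}.
\]
Fix $t_0$ with $m(2t_0)-m(0)\le\nu/(2R)$. As $t\downarrow0$, the functions $|\cdot|_t$ increase to infinity on a unit sphere of $W$, uniformly by Dini's theorem. So our normalization gives $|w|_{t_0}\le1/(4R)$ for all small $t$. We again obtain the bound $3\nu/R$, and now $|w|_{s+u}=|w|_{Rt}$.
\end{proof}

\begin{remark}
Theorem~\ref{th-gap} restricts the cone itself. For the cone $\{s_0\ge\|(s_1,s_2)\|_p\}$ with $1<p<\infty$, take $h=(1,1,0)$ and $w=(0,0,1)$. Then $|w|_t$ has order $t^{-1/p}$. So this cone has no barrier with negative curvature unless $p=2$; compare the closing question of \cite{NT}.
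\end{remark}

\begin{corollary}\label{cor-orth}
Fix $W$ as in Theorem~\ref{th-gap}, and fix $\kappa$. Let $h',e'$ satisfy \eqref{kap}, and put $H=\nabla^2F(h'+te')$. Then, for all small $t$,
\begin{equation}\label{he}
\la Hh,te\ra\le C\Delta(t).
\end{equation}
If, in addition, $\pm u\preceq h$ or $\pm u\preceq te$, then
\begin{equation}\label{uw}
|\la Hu,w\ra|\le C\Delta(t)^{1/3}|w|_t,\qquad w\in W .
\end{equation}
\end{corollary}
\begin{proof}
By \eqref{bil}, $\la Hh,te\ra\le\kappa^2\delta_{h',e'}(t)$, so \eqref{he} follows from Lemma~\ref{lm-m}. By \eqref{norms}, the numbers $\la Hh,h\ra$ and $\la Hte,te\ra$ are bounded. Put $r=\Delta(t)\in[t,1]$. In the two cases, \eqref{bil} bounds $|\la Hu,w\ra|$ respectively by
\[
|w|_{t/r}\,\la Hh,h+\tfrac tre\ra\le C|w|_{t/r},\qquad
|w|_{rt}\,\la Hte,h+rte\ra\le Cr|w|_{rt}.
\]
It remains to apply Theorem~\ref{th-gap} with $q=\frac13$.
\end{proof}

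\section{The central path approaches a ray}\label{sc-ray}

In this section the problem is strictly complementary, with a corresponding pair $(x_*,y_*)$. Fix $\bar y\in\ri Y_*$ and $y^\circ\in\inter Q$. We use Section~\ref{sc-bd} with $h=s(\bar y)$ and $e=s(y^\circ)$. The vector $h$ is nonnegative on $s(y_*)^\triangle$ and vanishes at its relative interior point $x_*$. Also, $s(y_*)\preceq Ch$. Therefore $h^\triangle=s(y_*)^\triangle$, and $x_*\in\ri h^\triangle$.

Fix a decomposition $\HH=\HH_0\oplus\HH_1\oplus\HH_2$ such that
\[
\HH_0=\{z:A^*z\in\E_0\},\qquad \HH_0\oplus\HH_1=\{z:A^*z\in\T\},\qquad y^\circ-\bar y\in\HH_2 .
\]
This is possible since $b=Ax_*$ vanishes on $\HH_0\oplus\HH_1$, but not at $y^\circ-\bar y$. Put $W=A^*\HH_1$, and fix a norm $\|\cdot\|$ on $\HH$. For $z=z_0+z_1+z_2$ and $t\le1$, we have
\begin{equation}\label{split}
C^{-1}|A^*z|_t\ \le\ \|z_0\|+|A^*z_1|_t+\|z_2\|/t\ \le\ C|A^*z|_t .
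\end{equation}
Indeed, $|A^*z_0|_t\le C\|z_0\|$, $|A^*z_2|_t\le C\|z_2\|/t$, and $\|z_0\|\le C|A^*z|_1\le C|A^*z|_t$. Finally,
\begin{equation}\label{n2}
t|A^*z|_t\ge\max\{|\la x,A^*z_2\ra|:\ x\in h^\triangle,\ \la x,e\ra\le1\},
\end{equation}
and the right-hand side is a norm on $\HH_2$. Now \eqref{split} follows from the triangle inequality.

We compare the central path with that of the problem from which the directions $\HH_1$ are removed. Let $\hat y_\mu$ minimize $f(y)-\la b,y\ra/\mu$ over $\bar y+\HH_0+\HH_2$, and write
\[
\hat y_\mu=a_\mu+\mu d_\mu,\qquad a_\mu\in\bar y+\HH_0,\quad d_\mu\in\HH_2 .
\]

\begin{lemma}\label{lm-comp}
For small $\mu$, we have $a_\mu\in Y_*$, the vectors $d_\mu$ are bounded, and $-\la b,d_\mu\ra\ge C^{-1}$. Moreover, there are constants $R$ and $\kappa$ such that, for $0<t\le\mu$, the vectors
\[
h'=(1-Rt)s(a_\mu),\qquad e'=Rs(a_\mu)-A^*d_\mu
\]
satisfy \eqref{kap}. Note that $s(a_\mu+td_\mu)=h'+te'$.
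\end{lemma}
\begin{proof}
Apply \eqref{cp} for the restricted problem to the points $\bar y$ and $\bar y+\mu(y^\circ-\bar y)$. Together with \eqref{norms}, this gives, for a constant $C_1$,
\[
\la x_*,-A^*d_\mu\ra\le\nu,\qquad (1-\mu)h+\mu e\preceq C_1s(\hat y_\mu).
\]
The second relation implies
\begin{equation}\label{dpos}
\la x,-A^*d_\mu\ra\ge\la x,e\ra/C_1,\qquad x\in h^\triangle .
\end{equation}
With $x=x_*$, this is the lower bound for $-\la b,d_\mu\ra$. Since $x_*\in\ri h^\triangle$, we have $Cx_*-x\in h^\triangle$ for all $x$ appearing in \eqref{n2}. Hence $0\le\la x,-A^*d_\mu\ra\le C\nu$ for these $x$, and $d_\mu$ is bounded.

The points $\hat y_\mu$ have residual at most $\nu\mu$, so $a_\mu$ is bounded too. Each of its limit points $a$ as $\mu\to0$ satisfies $s(a)\succeq h/C_1$. Also, $\pm A^*z_0\preceq C\|z_0\|h$ on $\HH_0$. Therefore $h/(2C_1)\preceq s(a_\mu)\preceq Ch$ for small $\mu$. In particular, $a_\mu\in Y_*$.

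Finally, consider the compact base $\{x\in K^*:\la x,e\ra=1\}$. On a fixed neighborhood of $h^\triangle$ in this base, \eqref{dpos} gives $\la x,-A^*d_\mu\ra\ge1/(2C_1)$. Outside this neighborhood, $\la x,h\ra$ is bounded away from zero. Hence $e'\succeq e/(2C_1)$ if $R$ is large. The remaining bounds are clear when $\mu\le1/(2R)$.
\end{proof}

By \eqref{norms}, the local norm at $a_\mu+td_\mu$ is therefore uniformly equivalent to $|A^*\cdot|_t$. We can now prove the main estimate.

\begin{theorem}\label{th-ray}
Let the problem be strictly complementary. Then, for all small $\mu$ and all $t\in(0,\mu]$,
\begin{equation}\label{E1}
\gamma(a_\mu+td_\mu,t)\le C\Big(\Delta(t)^{1/3}+\int_t^\mu\Delta(\tau)\frac{d\tau}\tau\Big).
\end{equation}
Moreover, for $y\in{\cal N}(\mu,\beta)$ with $\beta\le\frac1{25}$,
\begin{equation}\label{E2}
\|y-a_\mu-\mu d_\mu\|_y+\|p(y)-a_\mu\|_y\le C\big(\Delta(\mu)^{1/3}+\beta\big).
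\end{equation}
\end{theorem}
\begin{proof}
Put $y(t)=a_\mu+td_\mu$, $H=\nabla^2F(s(y(t)))$, and
\[
P(t)=AHs(a_\mu),\qquad U(t)=-tAHA^*d_\mu .
\]
By \eqref{hom},
\begin{equation}\label{PU}
\nabla f(y(t))=P(t)+U(t),\quad
\tfrac d{dt}\nabla f(y(t))=-U(t)/t,\quad
\tfrac d{dt}\big[t\nabla f(y(t))\big]=P(t).
\end{equation}
We have $\pm s(a_\mu)\preceq Ch$ and $\pm tA^*d_\mu\preceq Cte$. By Lemma~\ref{lm-comp}, Corollary~\ref{cor-orth} applies. From \eqref{bil} and \eqref{he} we get
\begin{equation}\label{PU02}
|\la U(t),z_0\ra|\le C\Delta(t)\|z_0\|,\qquad
|\la P(t),z_2\ra|\le C\Delta(t)\|z_2\|/t,
\end{equation}
and from \eqref{uw} we get
\begin{equation}\label{PU1}
|\la P(t),z_1\ra|+|\la U(t),z_1\ra|\le C\Delta(t)^{1/3}|A^*z_1|_t .
\end{equation}

Consider $G(t)=\nabla f(y(t))-b/t$, and let $J$ be the integral in \eqref{E1}. By the definition of $\hat y_\mu$, the functional $G(\mu)$ vanishes on $\HH_0\oplus\HH_2$. Recall that $b$ vanishes on $\HH_0\oplus\HH_1$. Integrating \eqref{PU} and using \eqref{PU02}, we obtain
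\[
|\la G(t),z_0\ra|\le CJ\|z_0\|,\qquad |\la tG(t),z_2\ra|\le CJ\|z_2\| .
\]
On $\HH_1$, the functional $G(t)$ is bounded by \eqref{PU1}. In view of \eqref{split}, this proves \eqref{E1}.

Further, $P(\mu)=-U(\mu)$ on $\HH_0$. So \eqref{PU02}, \eqref{PU1} and \eqref{split} give $\|P(\mu)\|_{\hat y_\mu}\le C\Delta(\mu)^{1/3}$. But $p(\hat y_\mu)-a_\mu=[\nabla^2f(\hat y_\mu)]^{-1}P(\mu)$, which is the representation of \cite[Section~2]{NT}. Hence $\|p(\hat y_\mu)-a_\mu\|_{\hat y_\mu}\le C\Delta(\mu)^{1/3}$. By \eqref{E1} with $t=\mu$, the local distances from $\hat y_\mu$ and from $y$ to $y_\mu$ are at most $C\Delta(\mu)^{1/3}$ and $2\beta$. Now \eqref{E2} follows from \eqref{loc} and \eqref{vlip}.
\end{proof}

\begin{corollary}\label{cor-conv}
Let the problem be strictly complementary. Then $(x_\mu,y_\mu)$ converges as $\mu\to0$. For $a=\lim y_\mu$ and some $d$ with $\la b,d\ra<0$,
\[
\|y_\mu-a-\mu d\|_{y_\mu}\to0,\qquad \|p(y_\mu)-a\|_{y_\mu}\to0 .
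\]
\end{corollary}
\begin{proof}
By \eqref{Delta}, the right-hand side of \eqref{E1} tends to zero with $\mu$, uniformly in $t\le\mu$. So both $a_\mu+td_\mu$ and $a_t+td_t$ lie at local distance $o(1)$ from $y_t$. By \eqref{split}, $\|a_\mu-a_t\|+\|d_\mu-d_t\|=o(1)$. Thus $(a_\mu,d_\mu)$ has a limit $(a,d)$. The displayed relations follow from \eqref{E2} and \eqref{split}, and they give $y_\mu\to a$.

By \eqref{mon}, $x_\mu$ lies, in the order of $K^*$, between the multiples $1\pm o(1)$ of
\[
\mu g(s(a+\mu d))=g(s(a)/\mu-A^*d).
\]
The last vector decreases in $K^*$ as $\mu\downarrow0$. Hence it converges, and so does $x_\mu$.
\end{proof}

\section{Necessity of strict complementarity}\label{sc-nec}

Let us parametrize the central path by its residual. Since $\frac d{d\mu}\res(y_\mu)=\|v(y_\mu)\|_{y_\mu}^2>0$, we can put
\[
t=\res(y_\mu),\qquad S(t)=s_\mu,\qquad \lambda(t)=t/\mu\in(0,\nu],\qquad \varphi(t)=F(S(t)).
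\]
Then \eqref{cp} and \eqref{norms} give
\begin{equation}\label{id}
\la g(S(t)),S(\tau)\ra=\nu-\lambda(t)+\lambda(t)\frac\tau t,\qquad
S(\tau)\preceq\nu\max\Big\{1,\frac\tau t\Big\}S(t).
\end{equation}
In particular, $\varphi'(t)=-\lambda(t)/t$. We write $s\simeq s'$ if $(1-o(1))s\preceq s'\preceq(1+o(1))s$.

In the next three lemmas we assume that $\rho(\mu)\to0$. The first one compares the path with a line over bounded ratios of the residual.

\begin{lemma}\label{lm-line}
There are vectors $h_t,u_t\in K$ such that, as $t\to0$,
\begin{equation}\label{line}
\omega\big(\|h_t+ru_t-S(rt)\|_{S(rt)}\big)\le\varphi(t)-\varphi(rt)-\lambda(t)\ln r+o(1),
\end{equation}
uniformly for $r$ in compact subsets of $(0,\infty)$.
\end{lemma}
\begin{proof}
The slack at the end of the maximal tangent step is $S(t)-(1-\rho)tS'(t)\in K$. So, for every $\varepsilon>0$, the function $t^{-1-\varepsilon}S(t)$ is nonincreasing in the order of $K$ near zero. Hence we can choose $B=B(t)\to\infty$ slowly and $u_t=(1-o(1))S(Bt)/B$, so that $h_t=S(t)-u_t\in K$. By \eqref{id},
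\[
\la g(S(rt)),u_t\ra=\lambda(rt)/r+o(1),\qquad \la g(S(rt)),h_t+ru_t\ra=\nu+o(1).
\]
By \eqref{sc}, the left-hand side of \eqref{line} is therefore at most $F(h_t+ru_t)-\varphi(rt)+o(1)$. The function $F(h_t+ru_t)$ is concave in $\ln r$. At $r=1$ its value is $\varphi(t)$, and its slope is $-\lambda(t)+o(1)$.
\end{proof}

We must also exclude a slow drift over unbounded ratios. Call an interval $I$ \emph{flat} if
\begin{equation}\label{flat}
S(t)\preceq D\Big(S(t_1)+\frac t{t_2}S(t_2)\Big)
\end{equation}
holds with $D=2$ for all $t_1\le t\le t_2$ in $I$. This notion is close to the polarized segments used in Linear Programming in \cite{ADLNV}. Put $\lambda_*=\liminf_{t\to0}\lambda(t)$, and choose $T_j\to0$ with $\lambda(2T_j)\to\lambda_*$. Let $I_j\subset(0,T_j]$ be any compact flat intervals with right endpoints $T_j$. Below, all limits refer to $j\to\infty$.

\begin{lemma}\label{lm-const}
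We have $\lambda\to\lambda_*$ uniformly on $I_j$. Moreover, there are $R_j\to\infty$ such that
\begin{equation}\label{aff}
S(t)\simeq\frac{t_2-t}{t_2-t_1}S(t_1)+\frac{t-t_1}{t_2-t_1}S(t_2)
\end{equation}
uniformly for $t_1\le t\le t_2$ in $I_j$ with $1<t_2/t_1\le R_j$. For these triples, \eqref{flat} holds with $D=1+o(1)$.
\end{lemma}
\begin{proof}
On $(0,T_j]$ we have $\lambda\ge\lambda_*-o(1)$. Fix $R>1$. Adding \eqref{line} for the pairs $(t,r)$ and $(rt,1/r)$, we get $\lambda(t)\le\lambda(rt)+o(1)$ for $r\in[2,2R]$. Thus $\lambda\to\lambda_*$ uniformly on $[T_j/R,T_j]$.

Let $t_1$ be the left endpoint of $I_j$. By flatness and \eqref{id}, on $I_j$ the vector $S(t)$ lies between the multiples $1/(2\nu)$ and $2$ of $S(t_1)+(t/T_j)S(T_j)$. So $\varphi$ differs there by at most $\nu\ln(2\nu)$ from a concave function of $\ln t$. For $t\in I_j$ with $t\le T_j/R$, inequality \eqref{line} now gives
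\begin{align*}
\lambda(t)\ln R&\le\varphi(t)-\varphi(Rt)+o(1)\le\varphi(T_j/R)-\varphi(T_j)+4\nu\ln(2\nu)+o(1)\\
&=\lambda_*\ln R+4\nu\ln(2\nu)+o(1).
\end{align*}
Since $R$ is arbitrary, the first claim follows.

For $t\in I_j$ and $r\in[1/R,1]$, the right-hand side of \eqref{line} is
\[
\int_r^1\big(\lambda(t)-\lambda(\sigma t)\big)\frac{d\sigma}\sigma+o(1)\le o(1).
\]
Hence $S(rt)\simeq h_t+ru_t$. This gives \eqref{aff} for every fixed $R$, and therefore for some slowly growing $R_j$. Finally, the coefficients in \eqref{aff} are at most $1$ and $t/t_2$.
\end{proof}

\begin{lemma}\label{lm-boot}
Inequality \eqref{flat} holds with $D=1+o(1)$, uniformly for all $t_1\le t\le t_2$ in $I_j$.
\end{lemma}
\begin{proof}
Consider a sequence of triples, one from each $I_j$. Passing to a subsequence, we may assume that each of the ratios $t/t_1$ and $t_2/t$ is bounded or tends to infinity.

Assume first that both tend to infinity. Choose $B=B_j\to\infty$ with $B^4\le R_j$ and $B^2\le\min\{t/t_1,t_2/t\}$. Put
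\[
Z=Z(\tau,\sigma)=S(\tau)+\frac t\sigma S(\sigma),\qquad \tau\in[t_1,t/B^2],\quad\sigma\in[B^2t,t_2].
\]
By flatness and \eqref{id}, $S(t)/2\preceq Z\preceq2\nu S(t)$. By \eqref{aff}, $Z(t/B^2,B^2t)\simeq S(t)$. We are going to show that $Z(t_1,t_2)\simeq S(t)$ as well.

Flatness gives $S(B^2\tau)\preceq2Z$ and $(B^2t/\sigma)S(\sigma/B^2)\preceq2Z$. Apply the last claim of Lemma~\ref{lm-const} to the triples $(\tau,B\tau,B^2\tau)$ and $(\sigma/B^2,\sigma/B,\sigma)$. We obtain, for some $\varepsilon=\varepsilon_j\to0$,
\[
S(B\tau)\preceq(1+\varepsilon)Z,\qquad \frac{Bt}\sigma S(\sigma/B)\preceq(1+\varepsilon)Z .
\]
By \eqref{mon}, the following two functionals belong to $K^*$:
\[
x_1=(1+\varepsilon)g(S(B\tau))-g(Z),\qquad
x_2=(1+\varepsilon)\frac\sigma{Bt}\,g(S(\sigma/B))-g(Z).
\]
Let $Z'=Z(\tau',\sigma')$ with $\tau'\le\tau$ and $\sigma'\ge\sigma$. By \eqref{id} and Lemma~\ref{lm-const},
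\[
\la x_1,S(\tau')\ra+\frac t{\sigma'}\la x_2,S(\sigma')\ra
=(\nu-\lambda_*)+\lambda_*-\la g(Z),Z'\ra+o(1).
\]
For $(\tau',\sigma')=(\tau,\sigma)$, this is $o(1)$. In general, $S(\tau')\preceq\nu S(\tau)$ and $S(\sigma')/\sigma'\preceq\nu S(\sigma)/\sigma$. So the left-hand side lies between zero and $\nu$ times its value at $(\tau,\sigma)$. Therefore, uniformly,
\begin{equation}\label{tri}
\la g(Z),Z'-Z\ra=o(1).
\end{equation}

Now we use the finite dimension. Move $(\tau,\sigma)$ continuously and monotonically from $(t/B^2,B^2t)$ to $(t_1,t_2)$. Suppose that, along a subsequence, the endpoints of the resulting curve $Z$ are at distance at least $\eta>0$ in the norm $\|\cdot\|_{S(t)}$. Let $n=\dim\E+1$. Choose points $Z_0,\dots,Z_n$ on the curve, in this order, with consecutive distances at least $\eta/n$. Consider the matrix
\[
M_{il}=\la g(Z_i),Z_{l-1}-Z_l\ra,\qquad 1\le i,l\le n .
\]
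Its entries are bounded. By \eqref{tri}, we have $M_{il}=o(1)$ for $l>i$, and
\[
M_{ii}=\la g(Z_i)-g(Z_{i-1}),Z_{i-1}-Z_i\ra+o(1).
\]
By \eqref{sc} and \eqref{norms}, the diagonal entries are bounded away from zero. So $M$ is nonsingular for large $j$, although its rank is at most $\dim\E<n$. This contradiction shows that $Z(t_1,t_2)\simeq S(t)$.

If both ratios are bounded, we use Lemma~\ref{lm-const}. If only $t_2/t$ is bounded, choose $t'=o(t)$ with $t'/t_1\to\infty$ and $t_2/t'\le R_j$. Then combine \eqref{flat} for the triples $(t',t,t_2)$ and $(t_1,t',t_2)$. If only $t/t_1$ is bounded, choose $t'=o(t_2)$ with $t'/t\to\infty$ and $t'/t_1\le R_j$. Then combine the triples $(t_1,t,t')$ and $(t_1,t',t_2)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th-main}
Let $F$ have negative curvature, let $b\ne0$, and let the primal and dual problems be strictly feasible. Then the following statements are equivalent, with limits taken as $\mu\to0$:
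\begin{enumerate}
\item problem \eqref{prob} is strictly complementary;
\item $\|y_\mu-y_*-\mu d\|_{y_\mu}\to0$ for some $y_*\in Y_*$ and $d\in\HH$;
\item $\|p(y_\mu)-y_*\|_{y_\mu}\to0$ for some $y_*\in Y_*$;
\item $\rho(\mu)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Corollary~\ref{cor-conv}, statement 1 implies 2 and 3. Statement 2 gives $s_\mu\preceq2s(y_*+\mu d)$ for small $\mu$, so it implies 1 by Lemma~\ref{lm-sc}. Statement 3 implies 4 by Lemma~\ref{lm-step}.

Assume statement 4. We claim that $(0,T_j]$ is flat for some $j$. Otherwise, for each $j$, the maximal flat interval $I_j$ with right endpoint $T_j$ is a compact subset of $(0,T_j]$. By Lemma~\ref{lm-boot}, for large $j$ inequality \eqref{flat} holds on $I_j$ with $D=\frac32$. By continuity, $I_j$ can then be extended to the left, which is a contradiction.

Let $y_*$ be a limit point of the central path. Letting $t_1\to0$ in \eqref{flat} along a suitable sequence, we get $S(t)\preceq2s(y_*)+2(t/T_j)S(T_j)$ for $t\le T_j$. Since $t\le\nu\mu$, Lemma~\ref{lm-sc} gives statement 1.
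\end{proof}

\section{Rate of the polynomial-time method}\label{sc-met}

Let us recall the scheme of \cite[Section~8]{NT}, allowing more freedom in the centering tolerances. For $\bar\alpha=\bar\alpha(y)$ and $\alpha\in(0,\bar\alpha)$, put
\begin{gather*}
\xi(\alpha)=1+\frac{\alpha\bar\alpha}{\bar\alpha-\alpha},\qquad
\sigma(y)=\min\{\sigma\ge0:\ \sigma s(y)+A^*v(y)\in K\}\le\sqrt\nu,\\
\Gamma_\mu(y,\alpha)=(1+\alpha\sigma(y))\,\Big\|\nabla f(y+\alpha v(y))-\frac{\xi(\alpha)}\mu b\Big\|_y .
\end{gather*}
\begin{equation}\label{met}
\fbox{\begin{minipage}{0.82\textwidth}
{\bf 1.} Take $\mu_0=1$ and $y_0\in{\cal N}(1,\beta_0)$.

\smallskip
{\bf 2.} For $k\ge0$, with $\bar\alpha=\bar\alpha(y_k)$:

\smallskip
\quad a) Generate trial steps, starting from $\frac16\min\{1,\|v(y_k)\|_{y_k}^{-1}\}$, by the rule $\alpha_+=\min\{2\alpha,\frac12(\alpha+\bar\alpha)\}$. Let $\alpha_k$ be the last one before the test $\Gamma_{\mu_k}(y_k,\alpha)\le\frac16$ fails.

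\smallskip
\quad b) Put $\mu_{k+1}=\mu_k/\xi(\alpha_k)$.

\smallskip
\quad c) Run Newton's method from $y_k+\alpha_kv(y_k)$ until it reaches a point $y_{k+1}\in{\cal N}(\mu_{k+1},\beta_{k+1})$.
\end{minipage}}
\end{equation}
For $\beta_k\le\frac1{25}$, the following facts are proved in \cite[Sections~7 and~8]{NT} from negative curvature alone. The measure $\Gamma_\mu(y,\alpha)$ is an upper bound for $\gamma(y+\alpha v(y),\mu/\xi(\alpha))$. The first trial step passes the test. Consequently,
\begin{equation}\label{glob}
\mu_{k+1}\le\Big(1+\frac1{6\sqrt\nu}\Big)^{-1}\mu_k .
\end{equation}
If the test never fails, then $y_k+\bar\alpha v(y_k)$ is optimal. We disregard this case.

\begin{theorem}\label{th-rate}
Under the hypotheses of Theorem~\ref{th-main}, let the problem be strictly complementary. Let $\beta_k\in(0,\frac1{25}]$ and $\sum_k\beta_k^3<\infty$. Then the iterates of \eqref{met} converge to an optimal point, the ratio $\res(y_k)/\mu_k$ has a finite positive limit, and
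\[
\Sigma=\sum_{k\ge0}\Big(\frac{\mu_{k+1}}{\mu_k}\Big)^6<\infty,\qquad
\mu_k\le\Big(\frac\Sigma k\Big)^{k/6}.
\]
In particular, the residual converges Q-superlinearly. As $\epsilon\to0$, it falls below $\epsilon$ within $(6+o(1))\ln\frac1\epsilon/\ln\ln\frac1\epsilon$ iterations.
\end{theorem}
\begin{proof}
By \eqref{glob}, $\mu_k\to0$. Since $\beta_k\to0$, the first two claims follow from Corollary~\ref{cor-conv} and the bound $\|b\|_{y_\mu}\le\sqrt\nu\,\mu$.

Let $k$ be large. Put $y=y_k$, $v=v(y)$, $\mu=\mu_k$, and $\theta=\Delta(\mu)^{1/3}+\beta_k$. By \eqref{E2} and Lemma~\ref{lm-step},
\[
\|y-a_\mu-\mu d_\mu\|_y+\|v+\mu d_\mu\|_y+|1/\bar\alpha-1|\le C\theta .
\]
Take $\alpha\in(0,\bar\alpha)$, and put $\xi=\xi(\alpha)$ and $\hat\alpha=1-1/\xi$. Then $1/\alpha-1/\hat\alpha=1/\bar\alpha-1$, so $|\alpha-\hat\alpha|\le C\theta$. Hence the point $\tilde y=a_\mu+(\mu/\xi)d_\mu$ satisfies
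\[
\|y+\alpha v-\tilde y\|_y\le C\theta .
\]
By \eqref{E1} and \eqref{Delta}, $\gamma(\tilde y,\mu/\xi)\le C\xi\theta$. By \eqref{triv}, $\|z\|_{\tilde y}\le C\xi\|z\|_y$ for $z\in\HH$. So, if $\xi\theta$ is small enough, \eqref{loc} gives
\[
\|\nabla f(y+\alpha v)-\xi b/\mu\|_{\tilde y}\le C\xi\theta,
\qquad\text{and thus}\qquad \Gamma_\mu(y,\alpha)\le C\xi^2\theta .
\]
Therefore all steps with $\xi(\alpha)\le C^{-1}\theta^{-1/2}$ pass the test. Consecutive trial steps satisfy $\xi(\alpha_+)-1\le4(\xi(\alpha)-1)$. We conclude that
\begin{equation}\label{ratio}
(\mu_{k+1}/\mu_k)^6\le C\big(\Delta(\mu_k)+\beta_k^3\big).
\end{equation}
In particular, the intervals $(\mu_k/2,\mu_k)$ are eventually disjoint. By \eqref{Delta}, $\sum_k\Delta(\mu_k)<\infty$, and so $\Sigma<\infty$. The bound for $\mu_k$ is the inequality between the geometric and arithmetic means, used as in the analysis of quasi-Newton methods \cite{RN}.
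\end{proof}

By \eqref{glob}, Theorem~\ref{th-rate} covers the choice $\beta_k=\mu_k/25$ made in \cite{NT}. It also covers the much looser choice $\beta_k=1/(25(k+1))$. Then Step c) takes $O(\ln\ln k)$ Newton steps, and the total number of Newton steps is $o(\ln\frac1\epsilon)$ as well.

\begin{remark}
For a hyperbolic barrier, $m(t)=\sum_it/(t+\lambda_i)$, where $\lambda_i\ge0$ are the eigenvalues of $h$ with respect to $e$. So $\Delta(t)=O(t)$. For $\beta_k=\mu_k/25$, inequality \eqref{ratio} then gives $\mu_{k+1}\le C\mu_k^{7/6}$ under strict complementarity.
\end{remark}

\begin{corollary}\label{cor-ae}
Let $F$ have negative curvature, and fix $A$ and $c$ such that $s(y)\in\inter K$ for some $y$. Then, for Lebesgue almost every $b$ with finite optimal value, the conclusions of Corollary~\ref{cor-conv} and Theorem~\ref{th-rate} hold.
\end{corollary}
\begin{proof}
These vectors $b$ form the convex cone $AK^*$. Its boundary has measure zero, and in its interior both problems are strictly feasible. By \cite{DL} (see also \cite{Larman,PT}), for every closed convex set $Q$ and almost every $b$, each maximizer $y$ of $\la b,\cdot\ra$ over $Q$ satisfies $b\in\ri N_Q(y)$.
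\end{proof}

\section{Discussion}\label{sc-disc}

\subsection{The order of the iteration bound is attained}\label{sc-slow}

On $K=\R^3_+$, consider
\[
F(s)=-\sum_{i=1}^3\ln s_i-\sum_{j\ge1}j^{-2}\ln(s_1+2^{-j}s_3).
\]
Each term has negative curvature. Every linear form $\ell$ appearing here satisfies $|\ell(w)|/\ell(s)\le\max_i|w_i|/s_i\le\|w\|_s$, so $F$ is self-concordant. Take $s(y)=(y_1,y_2,1)$ and $b=(-1,-1)$. The maximum at $y=0$ is sharp. With
\[
M(t)=1+\sum_{j\ge1}\frac{j^{-2}\,t}{t+2^{-j}},\qquad \zeta=\frac{y_1M'(y_1)}{M(y_1)},
\]
we have $v(y)=(-y_1/(1-\zeta),\,-y_2)$. Hence $\bar\alpha(y)=1-\zeta$, and every feasible predictor step leaves the second coordinate at least $\zeta y_2$. The term with $2^{-j}$ closest to $y_1$ shows that $\zeta\ge1/(C\ln^2y_1)$ for small $y_1$. On ${\cal N}(\mu,\frac16)$, both coordinates have order $\mu$. Therefore, for large $k$,
\[
\mu_{k+1}\ge\mu_k/(C\ln^2\mu_k).
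\]
So method \eqref{met} needs at least $(\frac12-o(1))\ln\frac1\epsilon/\ln\ln\frac1\epsilon$ iterations. In particular, no order of convergence greater than one can be claimed in Theorem~\ref{th-rate}.

\subsection{Negative curvature cannot be dropped}\label{sc-noNC}

Let $K$ be the Lorentz cone in $\R^3$, with $F_0(s)=-\ln(s_0^2-s_1^2-s_2^2)$. Put $\varrho=1-(s_1^2+s_2^2)/s_0^2$, and let $\vartheta$ be the polar angle of $(s_1,s_2)$. Take a smooth function $\psi$ supported in $(\frac12,2)$ with $\psi(1)=1$, and define
\[
\Phi(s)=\sum_{j\ge1}\psi(4^j\varrho)\sin(2^j\vartheta).
\]
The terms have disjoint supports. On them, in the local norm of $F_0$, the first three derivatives of $\ln\varrho$ are $O(1)$, and those of $\vartheta={\rm Im}\ln(s_1+is_2)$ are $O(\sqrt\varrho)$. So the derivatives of $\Phi$ up to order three are bounded. For large $M$, the function $F=MF_0+\Phi$ is therefore a logarithmically homogeneous self-concordant barrier.

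Take $s(y)=(1,y_1,y_2)$. Then $Q$ is the unit disc, and the problem is strictly complementary for every $b\ne0$. However, $\rho(\mu)\not\to0$ for every such $b$.

Indeed, let $b$ be a unit vector with polar angle $\vartheta_b$. Let $\eta(t)$ be the coordinate orthogonal to $b$ of the central point with residual $t$. Feasibility of this point and of the maximal step gives
\[
|\eta|\le\sqrt{2t},\qquad |\eta-(1-\rho)t\eta'|\le\sqrt{2\rho t}.
\]
If $\rho\to0$, then $(\eta/t)'=o(t^{-3/2})$. Hence $\eta=o(\sqrt t)$ and $\varrho\sim2t$. At a central point with $\varrho=4^{-j}$, we thus have $\vartheta=\vartheta_b+o(2^{-j})$. Stationarity in $\vartheta$ gives $2^j|\cos(2^j\vartheta)|=|\eta|/\mu\le\nu|\eta|/t=o(2^j)$. So $\cos(2^j\vartheta_b)\to0$, which contradicts the identity $\cos2x=2\cos^2x-1$.

\subsection{Without strict complementarity the path may diverge}

Let $K=\{s\in\R^4_+:\ s_1s_4\ge s_3^2,\ s_2s_4\ge s_3^2\}$. Consider the hyperbolic barrier
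\[
F_0(s)=-\ln s_3-\sum_{\ell}\ln\big(\ell(s)s_4-s_3^2\big),\qquad
\ell\in\{s_1,\ s_2,\ 2s_1+s_2,\ s_1+2s_2\}.
\]
Its curvature is strictly negative: $\nabla^3F_0(s)[u,w,w]<0$ for all $u\in K\setminus\{0\}$ and $w\ne0$. If $u_3>0$, this holds because $u$ is interior to the quadratic cones of the last two forms. Otherwise it suffices to check the coordinate vectors $u=e_1,e_2,e_4$. For $u=e_4$, the contribution of $\ell$ vanishes only if
\[
\ell(w)=\ell(s)w_3/s_3,\qquad w_4=s_3w_3/\ell(s).
\]
For $u=e_1$ or $e_2$, the contribution of a form with $\ell(u)>0$ vanishes only if
\[
\ell(w)=s_3w_3/s_4,\qquad w_4=s_4w_3/s_3 .
\]
In each case these equations together force $w=0$.

Let us minimize $s_4$ subject to $s\in K$ and $s_1+s_2=1$. The maps $(s_3,s_4)\mapsto(\tau s_3,\tau^2s_4)$ change $F_0$ by a constant. So, with $s_0=s_1+s_2$, the pair $\pi(s)=(s_1/s_0,\ s_3^2/(s_0s_4))$ is constant along the central path of $F_0$. Let $\psi$ be a smooth function, compactly supported in $\pi(\inter K)$ and equal to one near this constant value. Put
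\[
F(s)=2F_0(s)+\varepsilon\,\frac{s_1-s_2}{s_0}\,\psi(\pi(s))\,\sin\ln\frac{s_4}{s_0}.
\]
The perturbation is invariant under homotheties and is periodic under the above maps. Its support in $\inter K$ is compact modulo these symmetries. Hence, for small $\varepsilon>0$, $F$ is a self-concordant barrier with negative curvature, and its central path stays in the interior of the region where $\psi=1$. Along this path, $s_1-s_2$ is periodic in $\ln\mu$. By the symmetry of $F_0$ and stationarity in the direction $e_1-e_2$, its sign is opposite to that of $\sin\ln s_4$. So the path has no limit.

\medskip
To conclude, note that Theorem~\ref{th-main} concerns the tangent predictor along the whole central path, and that the lower bound of Section~\ref{sc-slow} also concerns this predictor. Neither excludes faster methods of another kind. This leaves the following question open. \emph{Can a method which sees the cone only through a barrier with negative curvature solve every strictly complementary problem in $o(\ln\frac1\epsilon/\ln\ln\frac1\epsilon)$ evaluations of the barrier and its derivatives?}

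\end{document}
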